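# ON THE NUMBER OF ELLIPSOIDS NEEDED TO BEAT THE WORST CASE OF THE DUALITY BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Todd showed that, in Anstreicher's projective algorithm, the lower bound obtained from duality dominates those obtained by replacing the simplex with a ball or half-ball. We ask how many constraints a relaxation of the simplex, chosen independently of the data, needs in order to do better in the worst case. With $n$ variables, the duality bound overestimates the gap in the algorithm's linear subproblem by a worst-case factor of exactly $n/2$. Matching this factor with balls and half-spaces takes $\Omega(n)$ of them. With $o((\log n/\log\log n)^2)$ second-order cone constraints, of any dimensions and with any auxiliary variables, the factor is still at least $(1-o(1))n$. However, for each fixed $\eta>0$, an explicit intersection of $(\log n)^{O(\log\log n)}$ ellipsoids has factor at most $1+\eta n$.

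## 1. Introduction

Each iteration of Anstreicher's monotonic version [1] of Karmarkar's algorithm [9] seeks a lower bound on the optimal value $z^*$ of a problem

$$\text{(FLP)}\qquad \min\{c^Tx/d^Tx:\ Ax=0,\ x\in\Delta\}.$$

Here $n\ge2$, $e$ is the vector of ones, $H=\{x\in\mathbb R^n:e^Tx=n\}$, and $\Delta=\{x\in H:x\ge0\}$. We assume that

1) $Ae=0$ (the case $A=0$ is allowed); and
2) $d^Tx>0$ at every feasible point.

Write $v=c^Te/d^Te$ for the current objective value, and let

$$\theta^*(z)=\min\{(c-zd)^Tx:\ Ax=0,\ x\in\Delta\}.$$

Then $z\le z^*$ exactly when $\theta^*(z)\ge0$.

By a *relaxation* we mean a convex set $Q$ with $\Delta\subseteq Q\subseteq H$ that does not depend on $A$, $c$ or $d$. It gives the function

$$\theta_Q(z)=\inf\{(c-zd)^Tx:\ Ax=0,\ x\in Q\}.$$

Adding the objective cut $(c-vd)^Tx\le0$ gives a second function $\theta_Q^v$. If either is nonnegative at $z$, then $z\le z^*$. Anstreicher's spherical and hemispherical bounds come from $\theta_B$ and $\theta_B^v$, where

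$$B=\{x\in H:\|x-e\|\le R\},\qquad R=\sqrt{n(n-1)}.$$

The duality bound of Todd and Burrell [15] comes instead from

$$\theta_2(z)=\min\{(c-zd)^TPx:\ x\in\Delta\},$$

where $P$ is the orthogonal projection onto the null space of $A$. Todd [13] proved that this bound is always at least as good as the other two. We study how far that conclusion survives when one ball is replaced by several curved constraints.

No relaxation other than $\Delta$ can match $\theta_2$ on every instance, because $\theta_2=\theta^*$ when $A=0$. We therefore compare worst cases. Put $\sigma(z)=(c-zd)^Te$. The *factor* of a bounding function $\theta$ is the least $\rho$ such that

$$\sigma(z)-\theta(z)\le\rho\,\bigl(\sigma(z)-\theta^*(z)\bigr)\tag{1}$$

for all $z$ and all data satisfying 1) and 2). For linear programming, where $d=e/n$, inequality (1) says that the resulting bound $\bar z$ satisfies $v-\bar z\le\rho(v-z^*)$.

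The spherical and hemispherical bounds have factor $n-1$, and the duality bound has factor $n/2$. One might expect a few more constraints to recover this factor of two. Our main lower bound shows that it takes $\Omega((\log n/\log\log n)^2)$ second-order cones, even with auxiliary variables. Our main construction shows that this cannot be raised to any positive power of $n$: an intersection of $(\log n)^{O(\log\log n)}$ ellipsoids improves on $n/2$ by any prescribed constant factor. We do not determine the exact order between these two estimates. Nor do we claim that the new bound is as cheap to compute as $\theta_2$.

Todd [14] improved the duality bound by solving a two-dimensional linear program built from the data. That approach lies outside our class of relaxations. Gouveia, Parrilo and Thomas [8] approximate the nonnegative orthant by a single second-order cone, and Ben-Tal and Nemirovski [3] treat the reverse problem of approximating that cone by polyhedra. Fawzi [6] and Saunderson [12] give obstructions to exact second-order cone representations. Their arguments use the zeros of a slack matrix, which need not survive approximation.

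The best previous estimate known to us for $k$ cones is a factor of $\Omega(n/k)$. It follows from the ellipsoidal rounding supplied by a self-concordant barrier [11], since a simplex cannot be rounded with ratio less than $n-1$. This estimate leaves open whether a constant number of cones could match $n/2$. Besides ruling that out, we improve it to $\Omega(n/\sqrt k)$ for $k\le n/400$.

## 2. The Results

For a relaxation $Q$, define

$$\rho(Q)=1-\inf\{x_l:\ x\in Q,\ 1\le l\le n\}.$$

Lemma 1 below shows that this is the factor of both $\theta_Q$ and $\theta_Q^v$.

The first two theorems are elementary. One identifies the relaxations to which Todd's inequality $\theta_B\le\theta_2$ extends. The other introduces the reflection argument behind Theorem 3.

**Theorem 1.** *A closed relaxation $Q$ satisfies $\theta_Q(z)\le\theta_2(z)$ for all data and all $z$ if and only if it contains the Minkowski average $\frac12(\Delta+B)$. The factor of $\theta_2$ is exactly $n/2$.*

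**Theorem 2.** *If a relaxation $Q$ is the intersection of $H$ with $k$ sets, each a Euclidean ball or a half-space, then $\rho(Q)\ge n-2k-1$.*

Thus such a relaxation needs $k\ge(n-2)/4$ to match the duality bound, while $n$ half-spaces describe $\Delta$ exactly.

For $m\ge0$, let $L^m=\{(a,u)\in\mathbb R\times\mathbb R^m:\|u\|\le a\}$. We say that $Q$ is *described by $k$ cones* if

$$Q=\{x\in H:\ \text{for some }w,\ \ \Phi_0(x,w)=0\ \text{ and }\ \Phi_i(x,w)\in L^{m_i},\ 1\le i\le k\},$$

where the maps $\Phi_i$ are affine. There is no restriction on the $m_i$, the dimension of $w$, or the number of equations. An ellipsoid or a half-space counts as one cone.

**Theorem 3.** *If a relaxation $Q$ is described by $k\ge1$ cones, then for every positive integer $S$,*

$$\rho(Q)\ \ge\ \frac{n-2(2k+1)^S}{1+8\sqrt k/S}-\sqrt n.\tag{2}$$

*In particular:*

*(a) if $k=o((\log n/\log\log n)^2)$, then $\rho(Q)\ge(1-o(1))n$;*

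*(b) if $k\le n/400$, then $\rho(Q)\ge n/(20\sqrt k)$.*

**Theorem 4.** *Let $q$ be a prime and $t\ge3$ an integer with $q^t\ge n$, and put $r=1+\lfloor\log_{3/2}t\rfloor$. There is an explicit intersection $Q$ of at most $tq^{2r+3}$ ellipsoids in $H$, each containing $\Delta$, such that*

$$\rho(Q)\le1+nt\sqrt{2/q}.\tag{3}$$

*In particular:*

*(a) for $n\ge8$ and $0<\eta\le1$, a factor of at most $1+\eta n$ is achieved by $(\eta^{-1}\log n)^{O(\log\log n)}$ ellipsoids;*

*(b) for each $\mu>0$ there is $\delta>0$ such that, for all large $n$, a factor of at most $n^{1-\delta}$ is achieved by at most $n^\mu$ ellipsoids.*

We begin by removing the data from the question.

**Lemma 1.** *The functions $\theta_Q$ and $\theta_Q^v$ both have factor $\rho(Q)$.*

**Proof.** Suppose $\rho=\rho(Q)$ is finite. If $x\in Q$ and $Ax=0$, then $e+(x-e)/\rho$ is feasible in (FLP). Hence

$$\theta^*(z)\le\sigma(z)+\bigl((c-zd)^Tx-\sigma(z)\bigr)/\rho.$$

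This gives (1) for $\theta_Q$, and therefore for $\theta_Q^v\ge\theta_Q$.

Conversely, take $A=0$, $d=e/n$, $z=0$, and let $c$ be the unit vector $e_l$. Then $\sigma(0)=1$ and $\theta^*(0)=0$. The objective cut is $x_l\le1$, so $\theta_Q(0)=\theta_Q^v(0)=\inf_{x\in Q}x_l$. Choosing the worst $l$ shows that both factors are at least $\rho(Q)$. ∎

The duality bound is exact on the instances just used. So the lower bounds in Theorems 2 and 3 also show how badly those relaxations can lose to $\theta_2$ on a single instance.

**Proof of Theorem 1.** The value $\theta_2(z)$ is the minimum of $(c-zd)^Tx$ over $P\Delta$, a subset of the null space of $A$. Since $c-zd$ is arbitrary, separation shows that $\theta_Q\le\theta_2$ always holds if and only if $Q$ contains $nPe_j$ for every $j$ and every admissible $A$.

As $A$ varies, $P'=P-ee^T/n$ ranges over the orthogonal projections onto all subspaces of $e^\perp$. Put $w_j=ne_j-e$. Then $\|w_j\|=R$ and $nPe_j=e+P'w_j$. The vectors $P'w_j$ are exactly the solutions $y\in e^\perp$ of $y^T(y-w_j)=0$, since any such $y$ is the projection of $w_j$ onto the span of $y$. These solutions form a sphere with center $w_j/2$ and radius $R/2$. (This use of Thales' theorem is familiar from the theory of flowers of convex bodies [10].)

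The points $nPe_j$ therefore fill the relative boundary of $\frac12(ne_j+B)$. Their convex hull, over all $j$, is $\frac12(\Delta+B)$. This proves the first assertion.

The least coordinate on $B$ is $2-n$, so $\rho(B)=n-1$ and $\rho(\frac12(\Delta+B))=n/2$. By the first assertion and Lemma 1, the factor of $\theta_2$ is at most $n/2$. For equality, let the null space of $A$ be spanned by $e$ and $c=e_1-e_2$, and let $d=e/n$. Then $\sigma(0)=0$, $\theta^*(0)=-2$ and $\theta_2(0)=-n$. ∎

**Proof of Theorem 2.** Let $W$ be spanned by $e$, the centers of the balls, and the normals of the half-spaces. Let $T$ be the reflection that fixes $W$ and negates $W^\perp$. It preserves $H$ and each of the $k$ sets, so $nTe_j\in Q$ for every $j$. For some $j$,

$$nT_{jj}\le\operatorname{tr}T\le2(k+1)-n.$$

Since $\rho(Q)\ge1-nT_{jj}$, the result follows. ∎

General cone constraints need not have a common symmetry. We shall instead find an average of reflections that nearly preserves them, as measured by their dual multipliers. This requires a normal form for the contribution of one cone. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}X^TY$.

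**Lemma 2.** *Let $\xi_1,\dots,\xi_n,y_1,\dots,y_n\in L^m$, with $\sum_j\xi_j$ in the interior of $L^m$, and let $N_{jl}=\xi_j^Ty_l$. Then*

$$N=ab^T+UV^T,$$

*where $a,b\ge0$, the $j$th rows of $U$ and $V$ have norms at most $a_j$ and $b_j$ respectively, and $\|a\|^2=\|b\|^2\le\|N\|_F$.*

**Proof.** Minimize $\sum_j(\xi_j^Tw)^2$ over the hyperboloid of points

$$w=\bigl(\sqrt{1+\|u\|^2},\,u\bigr),\qquad u\in\mathbb R^m.$$

The interior assumption gives $\sum_j\xi_j^Tw\to\infty$ as $\|u\|\to\infty$, so a minimizer $\bar w$ exists.

There is a symmetric Lorentz transformation $\Lambda$ that maps $L^m$ and the hyperboloid onto themselves and sends $(1,0)$ to $\bar w$. Replace $\xi_j$ by $\Lambda\xi_j$ and $y_l$ by $\Lambda^{-1}y_l$. This leaves $N$ unchanged and moves the minimizer to $(1,0)$.

Let the $\xi_j$ be the rows of $[a,U]$ and the $y_l$ the rows of $[b,V]$. The formula for $N$ and the bounds on the rows then hold, and $a\ne0$. Stationarity at $u=0$ gives $U^Ta=0$. Hence $N^Ta=\|a\|^2b$, and so $\|a\|\,\|b\|\le\|N\|_F$.

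If $b\neq0$, scale $[a,U]$ and $[b,V]$ reciprocally to make $\|a\|=\|b\|$. If $b=0$, then $N=0$ and all four factors may be taken to be zero. ∎

**Proof of Theorem 3.** We may assume that $\rho=\rho(Q)$ is finite.

*Step 1. A factorization.* This step is the standard passage from lifts to factorizations [7]. For each vertex $ne_j$, choose an auxiliary vector $w_j$ certifying that $ne_j\in Q$, and put $\xi_{ij}=\Phi_i(ne_j,w_j)\in L^{m_i}$. Suppose $p\in\mathbb R^n$ satisfies

$$e^Tp=1,\qquad\sum_jp_j\xi_{ij}\in L^{m_i}\quad(1\le i\le k).\tag{4}$$

Then $np\in Q$, with auxiliary vector $\sum_jp_jw_j$. Thus $p_l\ge-(\rho-1)/n$ for every $l$.

If $\sum_j\xi_{ij}$ is not interior to $L^{m_i}$, then $\xi_{i1},\dots,\xi_{in}$ lie on one ray. In that case replace them by their first coordinates and set $m_i=0$. If they are all zero, replace each by the number $1$ instead. These changes do not alter the solutions of (4), and they make $p=e/n$ strictly feasible.

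Let $-\eta_l$ be the minimum of $p_l$ subject to (4). Every unit vector is feasible, so $0\le\eta_l\le(\rho-1)/n$. A strictly feasible conic program that is bounded below has a dual optimal solution with the same value [4]. Since $L^m$ is self-dual, there are $y_{il}\in L^{m_i}$ with

$$\delta_{jl}+\eta_l=\sum_{i=1}^k\xi_{ij}^Ty_{il}\qquad\text{for all }j,l.$$

With $\eta=(\eta_1,\dots,\eta_n)^T$ and $(M_i)_{jl}=\xi_{ij}^Ty_{il}$, this reads

$$M:=I+e\eta^T=\sum_iM_i.$$

Each $M_i$ is entrywise nonnegative, so $\sum_i\|M_i\|_F^2\le\|M\|_F^2$. By the Cauchy–Schwarz inequality,

$$\sum_i\|M_i\|_F\le\sqrt k\,\|M\|_F\le\sqrt k\,(\sqrt n+\rho-1).\tag{5}$$

Use Lemma 2 to write $M_i=a_ib_i^T+U_iV_i^T$. Put $\gamma_{ij}=\max(a_{ij},b_{ij})$, and define diagonal matrices

$$F_i=\operatorname{diag}_j\sqrt{a_{ij}/\gamma_{ij}},\qquad G_i=\operatorname{diag}_j\sqrt{b_{ij}/\gamma_{ij}},$$

with $0/0=0$. Their diagonal entries lie in $[0,1]$.

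*Step 2. An average of reflections.* Define nested subspaces by

$$W_0=\operatorname{span}\{e,a_1,\dots,a_k\},\qquad W_{s+1}=W_s+\sum_iF_iW_s+\sum_iG_iW_s.$$

Then $\dim W_s\le(2k+1)^{s+1}$. Let $P_s$ be the orthogonal projection onto $W_s$, and set

$$T=\frac1S\sum_{s=0}^{S-1}(2P_s-I).$$

The matrix $T$ is symmetric and fixes every vector of $W_0$. It also satisfies

$$\|T\|\le1,\qquad\operatorname{tr}T\le2(2k+1)^S-n.\tag{6}$$

Averaging projections to make commutators small is a standard device in operator theory; compare [2]. Here it gives

$$\|DT-TD\|\le2/S\qquad\text{for }D\in\{F_1,G_1,\dots,F_k,G_k\}.\tag{7}$$

To prove (7), put $P_{-1}=0$, $\Pi_s=P_s-P_{s-1}$ and $D'=D-I/2$. Then $\|D'\|\le1/2$, and $D'$ maps each $W_s$ into $W_{s+1}$. Therefore

$$E_s:=(I-P_s)D'P_s=\Pi_{s+1}D'\Pi_s,\qquad DP_s-P_sD=E_s-E_s^T.$$

The projections $\Pi_s$ have mutually orthogonal ranges. So for every $x$,

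$$\Bigl\|\sum_sE_sx\Bigr\|^2=\sum_s\|E_sx\|^2\le\frac14\sum_s\|\Pi_sx\|^2\le\frac14\|x\|^2.$$

Thus $\|\sum_s(E_s-E_s^T)\|\le1$, which proves (7).

*Step 3. The contribution of one cone.* We claim that

$$\langle T,M_i\rangle\ge-\frac8S\|M_i\|_F.\tag{8}$$

Fix $i$ and omit it from $a,b,U,V,\gamma,F,G$. Since $Ta=a$,

$$\langle T,M_i\rangle=a^Tb+\operatorname{tr}(U^TTV).$$

We can write $U=F^2\hat U$ and $V=G^2\hat V$, where the $j$th rows of $\hat U$ and $\hat V$ have norm at most $\gamma_j$. Since $F$ and $G$ commute,

$$F^2TG^2=FG\,T\,FG+K,\qquad K=F\bigl((FT-TF)G-(GT-TG)F\bigr)G.$$

By (7), $\|K\|\le4/S$.

The $j$th rows of $FG\hat U$ and $FG\hat V$ have norm at most $\sqrt{a_jb_j}$. Hence

$$\bigl|\operatorname{tr}(\hat U^TFG\,T\,FG\hat V)\bigr|\le\|FG\hat U\|_F\,\|FG\hat V\|_F\le a^Tb.$$

For the remaining term, Lemma 2 gives

$$\bigl|\operatorname{tr}(\hat U^TK\hat V)\bigr|\le\frac4S\|\gamma\|^2\le\frac4S\bigl(\|a\|^2+\|b\|^2\bigr)\le\frac8S\|M_i\|_F.$$

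These two estimates prove (8).

*Step 4. Summing over the cones.* Since $Te=e$,

$$\langle T,M\rangle=\operatorname{tr}T+e^T\eta\le\operatorname{tr}T+\rho-1.$$

Put $\kappa=8\sqrt k/S$. Combining (5), (6) and (8), we obtain

$$2(2k+1)^S-n+\rho-1\ \ge\ -\kappa(\sqrt n+\rho-1).$$

Thus $(1+\kappa)(\rho-1)\ge n-2(2k+1)^S-\kappa\sqrt n$, which implies (2).

For (a), take $S=\lfloor\log n/(2\log(2k+1))\rfloor$. Then $(2k+1)^S\le\sqrt n$ and $S=\Omega(\log n/\log\log n)$, so $\kappa\to0$.

For (b), take $S=1$. We have $n-4k-2\ge0.9n$, $1+8\sqrt k\le9\sqrt k$ and $\sqrt n\le n/(20\sqrt k)$. Substitution in (2) gives the stated bound. ∎

It remains to construct the ellipsoids. We merge the coordinates into a few groups in many small steps, using the tree hashing scheme of Wegman and Carter [16]. As in the count-min sketch [5], a coordinate is compared with the total of its group. Here the coordinates may be negative, and the purpose of the ellipsoids is to keep that total nearly unchanged, on average, at each step.

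**Proof of Theorem 4.**

*Step 1. The partitions.* Let $\mathbb F$ be the field with $q$ elements. Label the indices $1,\dots,n$ by distinct words in $\mathbb F^t$. For a *seed* $(\alpha,\beta)\in\mathbb F^2$, define

$$\varphi_{\alpha,\beta}(a_1,a_2,a_3)=(a_1-\alpha a_3,\ a_2-\beta a_3).$$

Two distinct triples have the same image for at most one of the $q^2$ seeds. Indeed, if their third letters agree then their images always differ. Otherwise, equality of the images determines $\alpha$ and $\beta$.

A *round* acts on a word of length $m\ge3$ as follows. It cuts the first $3\lfloor m/3\rfloor$ letters into triples and replaces each triple by its image, using the same seed for all of them. The other letters are kept. The new length $m'=m-\lfloor m/3\rfloor$ satisfies

$$0\le m'-2\le\tfrac23(m-2).$$

So at most $r$ rounds reduce the length from $t$ to $2$. Let $\omega=(\omega_1,\dots,\omega_r)\in(\mathbb F^2)^r$ list the seeds of the successive rounds; any surplus seeds are ignored.

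Within each round, replace the triples one at a time from left to right. There are $t-2$ such *steps* in all. Let $\mathcal P_s^\omega$ be the partition of the indices according to their words after $s$ steps. The classes of $\mathcal P_0^\omega$ are singletons, and $\mathcal P_{t-2}^\omega$ has at most $q^2$ classes.

Let $\tau_s^\omega(j)$ be the triple of the word of $j$ that is replaced at step $s$. It is constant on each class of $\mathcal P_{s-1}^\omega$. If step $s$ belongs to round $i$, this triple was already present when the round began. Hence it depends only on $j$ and $\omega_1,\dots,\omega_{i-1}$.

*Step 2. The ellipsoids.* Put $\varepsilon=q^{-3}$. For $x\in H$, write $p=x/n$ and $p(C)=\sum_{j\in C}p_j$. To a family $\mathcal C$ of disjoint index sets, associate the inequality

$$\sum_{C\in\mathcal C}p(C)^2+\varepsilon\|p\|^2\ \le\ \sum_{C\in\mathcal C}p(C)+\varepsilon.\tag{9}$$

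Its quadratic part is positive definite, and every vertex of $\Delta$ satisfies it with equality. So it defines an ellipsoid in $H$ containing $\Delta$.

Let $Q$ be the intersection of these ellipsoids over the following families:

(i) for each $\omega$ and each class $C$ of $\mathcal P_{t-2}^\omega$, the family $\{C\}$;

(ii) for each $\omega$, each step $s$ and each $a\in\mathbb F^3$, the family of classes of $\mathcal P_{s-1}^\omega$ on which $\tau_s^\omega=a$.

The number of families is at most $q^{2r}(q^2+(t-2)q^3)\le tq^{2r+3}$.

*Step 3. The estimate.* Fix $x\in Q$ and an index $l$. Let $Y_s(\omega)=p(C)$, where $C$ is the class of $l$ in $\mathcal P_s^\omega$. Then $Y_0=p_l$, and the inequalities of type (i) give $Y_{t-2}\ge-\varepsilon$.

Consider a step $s$ in round $i$, and let $J_a=\{j:\tau_s^\omega(j)=a\}$. The inequalities of type (ii) give $p(J_a)+\varepsilon\ge0$ and

$$|p(C)|\le\sqrt{p(J_a)+\varepsilon}\qquad\text{for every class }C\subseteq J_a\text{ of }\mathcal P_{s-1}^\omega.\tag{10}$$

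Call a triple $a\ne\tau_s^\omega(l)$ *colliding* if it has the same image as $\tau_s^\omega(l)$ under $\varphi_{\omega_i}$. At step $s$, the class of $l$ absorbs at most one class for each colliding $a$, and nothing else. That class consists of the indices whose current word is the word of $l$ with the relevant triple changed to $a$. It lies in $J_a$, so (10) gives

$$|Y_s-Y_{s-1}|\le\sum_{a\text{ colliding}}\sqrt{p(J_a)+\varepsilon}.$$

Now fix all seeds except $\omega_i$, and choose $\omega_i$ uniformly. The sets $J_a$ and the triple $\tau_s^\omega(l)$ do not depend on $\omega_i$. Each $a$ is colliding with probability at most $q^{-2}$. Since $\sum_ap(J_a)=1$, the Cauchy–Schwarz inequality gives

$$\mathbb E\,|Y_s-Y_{s-1}|\le q^{-2}\sum_{a\in\mathbb F^3}\sqrt{p(J_a)+\varepsilon}\le q^{-2}\,q^{3/2}\sqrt{1+q^3\varepsilon}=\sqrt{2/q}.$$

Averaging over all seeds and summing over the steps, we find

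$$p_l=\mathbb E\,Y_0\ge-\varepsilon-(t-2)\sqrt{2/q}\ge-t\sqrt{2/q}.$$

This proves (3).

For (a), take $t=\lceil\log_2n\rceil$. By Bertrand's postulate, there is a prime $q$ between $2t^2/\eta^2$ and $4t^2/\eta^2$. Then $t\sqrt{2/q}\le\eta$ and $r=O(\log\log n)$, which gives the stated count.

For (b), fix $t$ so large that $(2r+3)/t<\mu$, and take a prime $q$ between $n^{1/t}$ and $2n^{1/t}$. For large $n$ there are at most $n^\mu$ ellipsoids, and (3) gives $\rho(Q)=O(n^{1-1/(2t)})$. Any positive $\delta<1/(2t)$ will therefore do. ∎
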